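\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{introtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}

\title{Inverse Partitioned Local Depth for\\ cohesion networks, caches and online queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioned local depth (PaLD) condenses the comparisons within $\binom n3$ triples of data points into a cohesion network with $\binom n2$ weights. Online PaLD saves memory by caching the sizes of the local foci in place of the foci themselves. We ask what these reductions lose, and show that for a symmetric dissimilarity without ties they lose nothing. Every local focus can be recovered from the cohesion network in $O(n^3)$ steps, and the $n$ weights returned by one online query determine the whole extended network. As a lossless code for the network, the cache is within $1.89$ bits per pair of optimal.

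The two summaries respond very differently to errors. A cache with average error $\delta n$ still determines all but an $O(\delta^{1/4})$ fraction of the triples, and the exponent $1/4$ is sharp. By contrast, two datasets can disagree on a constant fraction of their triples while their cohesion networks agree exactly outside a bounded number of edges.
\end{abstract}

\section{Introduction}
This article studies the inverse problem for partitioned local depth (PaLD) \cite{bmm}. From each triple of data points, PaLD uses only which point is the odd one out \cite{moore}. These answers define a local focus $U_{x,y}$ for each pair of points, and the foci define a weighted graph, the cohesion network.

Foley and Lee \cite{fl} adapt PaLD to test points that are compared, one at a time, with a fixed reference set. They first store all the foci, in $O(n^3)$ memory. They then show that the foci can be replaced by the array of sizes $V_{x,y}=|U_{x,y}|$, which we call the \emph{cache}. A query returns the $n$ links at the test point $t$, although $t$ takes part in $\binom n2$ new triples and may change weights throughout the network. So there are three summaries, the network, the cache and the answer to a query, and each has about $n$ times fewer entries than the table of comparisons behind it. How much of that table can be recovered from them?

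\subsection{Related Work}
Work on PaLD has concerned the forward direction: properties of cohesion \cite{bfl,bmm,moore} and ways to compute it \cite{bddp,db,fl}. Moore \cite{moore} shows that cohesion is a function of the odd-one-out answers, and notes that these answers do not determine the full order of the distances. Our first result is the converse of her first statement. Ordinal embedding \cite{ac} addresses a later step, from comparisons to coordinates.

The cache appears elsewhere under other names. It is an in-degree sequence in \cite{bddp}. The number $n-V_{x,y}$ is the in-sway of rank-based linkage with complete rankings \cite{dgl} and, up to scaling, the empirical mutual proximity \cite{sfsw}.

Two general results bear on our question. First, the vertices of a hypergraphic polytope correspond to acyclic orientations \cite[Theorem 2.18]{bbm}. For the hypergraph whose nodes are pairs and whose hyperedges are triangles, this implies that the \emph{exact} cache determines the foci, so we do not claim that fact as new. It does not apply to cohesion, where each triple has a weight that depends on the unknown foci. Second, an acyclic unit-capacity flow of value $k$ in a simple graph with $D$ nodes uses $O(D\sqrt k)$ arcs \cite{gy,kl}. This gives the best stability bound for the cache that we can extract from earlier work. It becomes vacuous once the average error per entry reaches a constant.

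\subsection{Summary of Contribution}
Throughout, dissimilarities are symmetric and have no ties.

\begin{introtheorem}\label{thm:intro}
For datasets of size $n$, the following hold.
\begin{enumerate}
\item[(a)] The cohesion network determines every local focus. Given the reference data, so do the $n$ weights at a test point, for the extended dataset.
\item[(b)] If two caches differ by at most $2k$ in total, where $1\le k\le n^3$, then the largest possible number of triples on which the datasets disagree is $\Theta\bigl(n^2\min\{k^{1/2},(kn)^{1/4}\}\bigr)$.
\item[(c)] Two datasets can disagree on $\Omega(n^3)$ triples while their cohesion networks differ on only $O(1)$ edges.
\end{enumerate}
\end{introtheorem}

The inversions in (a) take $O(n^3)$ and $O(n^2)$ steps, the same bounds as the forward algorithms of \cite{fl}. Part (b) raises the average error that can be tolerated from $o(1)$, which the flow bound gives, to $o(n)$, for entries that never exceed $n$. We also show that there are $\Theta(n)^{\binom n2}$ cohesion networks, which determines the memory needed to store one up to a bounded number of bits per pair.

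\subsection*{Organization of the paper}
Section~\ref{sec:inverse} gives the inversion algorithm and the precise statements. Section~\ref{sec:app} draws consequences for storing and sharing data. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses what remains open.

\section{An inverse formulation of PaLD}\label{sec:inverse}

\subsection{Review of PaLD}
Let $|S|=n\ge3$ and write $xy$ for the pair $\{x,y\}$. A \emph{dissimilarity} is a symmetric function $\dd$ that vanishes on the diagonal and takes distinct positive values on distinct pairs; see Appendix~\ref{app:ties} for ties. Only the order of these values matters. Every order occurs for a small perturbation of a regular simplex in $\mathbb R^{n-1}$, so all our examples can be taken to be Euclidean.

The local focus of $xy$ and its size are
\[
U_{x,y}=\{z\in S:\min(\dd(x,z),\dd(y,z))\le \dd(x,y)\},\qquad V_{x,y}=|U_{x,y}|.
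\]
We say that $xy$ \emph{wins} the triple $\{x,y,z\}$ if it is the shortest of the three sides, so that $z$ is the odd one out. Then
\[
W_{x,y}:=S\setminus U_{x,y}=\{z: xy\text{ wins }\{x,y,z\}\}.
\]
Knowing all the foci is therefore the same as knowing all the winners.

To define cohesion \cite{bmm}, choose an opponent $z\ne x$ uniformly and then a uniform point of $U_{x,z}$. The cohesion $c_{x,y}$ is the probability that this point is $y$ and is closer to $x$ than to $z$. For $y\ne x$, the opponents that contribute are exactly those in $W_{x,y}$. Hence
\begin{equation}\label{eq:coh}
(n-1)\,c_{x,y}=\sum_{z\in W_{x,y}}\frac1{V_{x,z}}\quad(y\neq x),
\qquad (n-1)\,c_{x,x}=\sum_{z\ne x}\frac1{V_{x,z}}.
\end{equation}
The \emph{cohesion network} has weights $w_{x,y}=\min(c_{x,y},c_{y,x})$ for $x\ne y$. The threshold for strong links is $\tau=\frac1{2n}\sum_x c_{x,x}$. For a test point $t$, we put $T=S\cup\{t\}$ and use superscripts $S$ and $T$ to indicate the dataset.

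\subsection{Recovering the comparisons}
In \eqref{eq:coh}, both the range of summation and the denominators are unknown. However, the sums for $xy$ involve only pairs longer than $xy$. This suggests listing the pairs from long to short, as in topological sorting \cite{kahn}. Given a partial list $K$, put
\[
W^K_{x,y}=\{z: xz\in K\text{ and }yz\in K\}.
\]
Algorithm~\ref{alg:inv} accumulates the terms of \eqref{eq:coh} indexed by $W^K_{x,y}$. It lists $xy$ once those terms account for the observed weight.

\begin{algorithm}[ht]
\caption{InversePaLD: recover all winners from the cohesion network}\label{alg:inv}
\begin{algorithmic}
\STATE{Given $\{w_{x,y}\}$, start with an empty list $K$, and $A_{x,y}\leftarrow0$, $\hat V_{xy}\leftarrow n$ for all $x\ne y$.}
\WHILE{some pair is not in $K$}
\STATE{Append to $K$ any $xy\notin K$ with $(n-1)w_{x,y}-\min(A_{x,y},A_{y,x})<\frac1{2n}$.}
\FOR{$(p,q)\in\{(x,y),(y,x)\}$ and $z\notin\{x,y\}$ with $qz\in K$, $pz\notin K$}
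\STATE{$\hat V_{pz}\leftarrow\hat V_{pz}-1$;\quad $A_{p,z}\leftarrow A_{p,z}+1/\hat V_{pq}$;\quad $A_{z,p}\leftarrow A_{z,p}+1/\hat V_{zq}$}
\ENDFOR
\ENDWHILE
\RETURN $K$, $\hat V$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inv}
Given a cohesion network, Algorithm~\ref{alg:inv} returns the cache $V$ and a list of all pairs in which the winner of each triple is the last of its three sides. It uses $O(n^3)$ steps and $O(n^2)$ memory, and it tolerates an error of $1/(4n^2)$ in every weight. Such a list can also be computed from $V$ within the same bounds.
\end{theorem}

Thus the network, the asymmetric cohesion matrix, the cache and the family of foci all determine one another. In particular, taking the minimum in $w_{x,y}$ discards no information.

\begin{theorem}\label{thm:online}
Suppose that $V^S$ and the pairs of $S$, sorted by length, are given. From the $n$ weights $w^T_{t,x}$, without access to $\dd(t,\cdot)$, one can compute in $O(n^2)$ steps a list of the pairs of $T$ in which the winner of each triple is the last of its three sides.
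\end{theorem}

\noindent\textbf{Example.} Place $a,b,c,e$ at $0,2,5,9$ on the line. Then $3w_{a,b}=\frac12$ and $3w_{b,c}=3w_{c,e}=\frac14$, and the other weights vanish. The pairs $ac,ae,be$ pass the test at once, with focus size $4$. After they are listed, $W^K_{c,e}=\{a\}$ accounts for the weight of $ce$, while $bc$ and $ab$ still fall short. So $ce$ is listed, with focus size $3$. Now $W^K_{b,c}=\{e\}$ gives $\min(\frac14,\frac13)=\frac14$, so $bc$ is listed, and finally $ab$. The algorithm finds that $bc$ is shorter than $ce$, although their weights are equal. \hfill$\square$

\subsection{Sensitivity to errors}
Let $\Delta(\dd,\dd')$ be the number of triples with different winners under $\dd$ and $\dd'$. Primes mark quantities computed from $\dd'$, and $\|\cdot\|_1$ sums over unordered pairs. Put
\[
\psi(k)=\min\{k^{1/2},(kn)^{1/4}\}.
\]

\begin{theorem}\label{thm:stable}
Let $n\ge8$ and $1\le k\le n^3$ be integers. Then
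\[
2^{-10}\,n^2\psi(k)\ \le\ \max\bigl\{\Delta(\dd,\dd'):\|V-V'\|_1\le2k\bigr\}\ \le\ 11\,n^2\psi(k).
\]
\end{theorem}

An average error of $\delta n$ corresponds to $k\asymp\delta n^3$. For $n^{-2}\le\delta\le1$, the worst-case fraction of changed triples is therefore of order $\delta^{1/4}$. Nothing of this kind holds for the network.

\begin{theorem}\label{thm:unstable}
There are absolute constants $C,\eta>0$ with the following property. For all large $n$, there are dissimilarities $\dd,\dd'$ on $n$ points with $\Delta(\dd,\dd')\ge\eta n^3$, such that $\tau=\tau'$ and $w_{x,y}=w'_{x,y}$ for all but at most $C$ pairs. On those pairs, $|w_{x,y}-w'_{x,y}|\le C/n$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Memory requirements}
The entries of the cache lie in $\{2,\dots,n\}$. By Theorem~\ref{thm:inv}, it encodes the reference network exactly, using at most $\log_2n$ bits per pair and no distances. (Distances are still needed to place a new test point.) No encoding does much better.

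\begin{theorem}\label{thm:count}
The number $N(n)$ of cohesion networks on $n$ labeled points satisfies
\[
\bigl((2e^{-2}-o(1))\,n\bigr)^{\binom n2}\le N(n)\le(n-1)^{\binom n2}.
\]
Hence, for large $n$, any lossless encoding needs at least $\binom n2(\log_2n-1.89)$ bits in the worst case.
\end{theorem}

\subsection{Sharing PaLD summaries}
With health-care data, such as those studied in \cite{fl}, one might hope to share a summary without revealing comparisons among individual subjects. Theorems~\ref{thm:inv} and~\ref{thm:online} rule this out for exact summaries. For the cache, noise of average size $o(n)$ does not prevent recovery of almost all comparisons, even if the noise is adversarial.

\begin{corollary}\label{cor:decode}
Let $\tilde V$ have entries in $\{2,\dots,n\}$, with $\|\tilde V-V\|_1\le k$. One maximum flow computation on $\tilde V$ identifies the winners of all but at most $11n^2\psi(k)$ triples. For $2\le k\le n^3$, no method improves this guarantee by more than a constant factor.
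\end{corollary}

\section{Derivations and proofs}\label{sec:proofs}
Write $M=\binom n2$.

\subsection{Proofs of the inversion theorems}
Call a list $K$ of distinct pairs \emph{admissible} if, whenever a listed pair wins a triple, the other two sides are listed before it. Call $xy\notin K$ \emph{ready} if $W^K_{x,y}=W_{x,y}$.

\begin{lemma}\label{lem:ready}
Let $K$ be admissible and $xy\notin K$.
\begin{enumerate}
\item[(i)] $W^K_{x,y}\subseteq W_{x,y}$.
\item[(ii)] The longest unlisted pair is ready. Appending any ready pair keeps $K$ admissible.
\item[(iii)] The deficit
\[
(n-1)w_{x,y}-\min\Bigl(\sum_{z\in W^K_{x,y}}\frac1{V_{x,z}},\ \sum_{z\in W^K_{x,y}}\frac1{V_{y,z}}\Bigr)
\]
is $0$ if $xy$ is ready and is at least $1/n$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in W^K_{x,y}$. If $xz$ or $yz$ won $\{x,y,z\}$, admissibility would put $xy$ in $K$. This proves (i).

If $xy$ is the longest unlisted pair and $z\in W_{x,y}$, then $xz$ and $yz$ are longer than $xy$ and so are listed. With (i), this shows that $xy$ is ready. The second claim of (ii) follows from the definitions.

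For (iii), compare with \eqref{eq:coh}. If $xy$ is ready, both sums are complete. Otherwise \emph{each} sum lacks a term of size at least $1/n$, so their minimum falls short by at least $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We claim that at the start of each iteration:
\begin{itemize}
\item $K$ is admissible, and $\hat V=V$ on $K$;
\item for $xy\notin K$, we have $\hat V_{xy}=n-|W^K_{x,y}|$ and $A_{x,y}=\sum_{z\in W^K_{x,y}}1/V_{x,z}$.
\end{itemize}
This holds initially. When it holds, Lemma~\ref{lem:ready} shows that the pairs passing the test are exactly the ready pairs, and that there is one. Appending a ready pair preserves the first property, and the inner loop restores the second. At the end $K$ is a complete admissible list, so each winner comes after the other two sides of its triple.

An iteration changes $O(n)$ counters, and only those pairs need to be tested again. By Lemma~\ref{lem:ready}(i), a ready pair stays ready until it is listed, so ready pairs can wait on a stack. This gives $O(n^3)$ steps and $O(n^2)$ memory.

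Errors of $1/(4n^2)$ in the weights and in the reciprocals $1/\hat V$ change a deficit by less than $1/(2n)$, so they change no test. In particular, numbers with $O(\log n)$ bits suffice. If the input is $V$, use the test $\hat V_{xy}=V_{x,y}$, which by Lemma~\ref{lem:ready}(i) also characterizes readiness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Run the same procedure on $T$, with $n+1$ in place of $n$, but keep counters only for the pairs $tx$. We check that the denominators they need are known. If $z\in W^K_{t,x}$, then $tz$ is listed, so $V^T_{t,z}$ has been found. Also $tx$ wins $\{t,x,z\}$, so $t\in U^T_{x,z}$ and $V^T_{x,z}=V^S_{x,z}+1$. Thus readiness of every $tx$ can be tested.

If some $tx$ is ready, list it. If none is, then by Lemma~\ref{lem:ready}(ii) the longest unlisted pair lies in $S$ and is ready. We read it from the sorted pairs and list it. Listing a pair $xy$ of $S$ affects only the counters of $tx$ and $ty$, and listing a pair $tx$ affects $O(n)$ counters. The total is $O(n^2)$ steps.
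\end{proof}

\subsection{Derivation of the fourth-root law}
We use the following form of the flow bound of \cite{gy,kl}, and include its short proof.

\begin{lemma}\label{lem:paths}
In a simple digraph on $D$ linearly ordered nodes, $R$ arc-disjoint increasing paths have at most $\frac32D\sqrt R$ arcs in total.
\end{lemma}

\begin{proof}
Assume $R\ge1$. Cut the nodes into consecutive blocks of size $b=\lceil\sqrt R\,\rceil$, the last possibly smaller. At most $D(b-1)/2\le D\sqrt R/2$ arcs lie inside blocks. Each path changes block at most $D/b\le D/\sqrt R$ times.
\end{proof}

The upper bound needs only one of the two tables of winners to come from a dissimilarity. A \emph{selection} $\sigma$ chooses one side of each triple arbitrarily. Let $V^\sigma_e$ be $n$ minus the number of triples in which the pair $e$ is chosen.

\begin{proposition}\label{prop:upper}
Let $k\ge1$. If $\|V-V^\sigma\|_1\le2k$, then $\sigma$ differs from the winners of $\dd$ on at most $11n^2\psi(k)$ triples.
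\end{proposition}

\begin{proof}
Form a digraph whose nodes are the pairs, ordered by $\dd$. For each triple of disagreement, draw an arc from the winner to the side chosen by $\sigma$. Every arc is increasing. The digraph is simple, because two pairs lie in at most one common triple.

Out-degree minus in-degree at $e$ equals $V^\sigma_e-V_e$. These numbers sum to zero, so their positive parts sum to at most $k$. Deleting a maximal path lowers that sum by one. Hence the arcs split into at most $k$ paths, and Lemma~\ref{lem:paths} bounds the number of arcs by $\frac32M\sqrt k\le n^2\sqrt k$.

It remains to prove the bound $11n^2(kn)^{1/4}$. Let $m=\lceil\sqrt{kn}\,\rceil$. If $m>M$, then $(kn)^{1/4}\ge n/2$ and the bound is trivial. So assume $m\le M$, which implies $k\le n^3$. Cut the ordered pairs into consecutive \emph{layers} of size $m$, the last possibly smaller. There are at most $2M/m$ layers. The number of arcs between different layers is at most
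\begin{equation}\label{eq:cross}
kM/m\le M\sqrt{k/n}\le M(kn)^{1/4}.
\end{equation}

Fix a layer $F$, and let $D_x$ be the number of its pairs that contain $x$. Then $D_x\le n$ and $\sum_xD_x\le2m$. Each path meets $F$ in a subpath. Call $x$ the \emph{pivot} of an arc $xy\to xz$, and cut the subpaths into maximal \emph{runs} of arcs with a common pivot. Let $k_x$ count the runs with pivot $x$ that begin a subpath, so that $\sum_xk_x\le k$.

Any other run with pivot $x$ starts at some $xy$ and is preceded by an arc with pivot $y$, say $yu\to yx$ with $yu\in F$. Different runs have different preceding arcs. Given $x$, such an arc is determined by the pair $yu\in F$ and its endpoint $y$, so there are at most $2m$ of them. Thus there are at most $k_x+2m$ runs with pivot $x$.

These runs are arc-disjoint increasing paths on $D_x$ nodes. By Lemma~\ref{lem:paths}, the Cauchy--Schwarz inequality and $kn\le m^2$, the number of arcs inside $F$ is at most
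\[
\frac32\sum_xD_x\bigl(\sqrt{k_x}+\sqrt{2m}\bigr)
\le\frac32\bigl(\sqrt{2kmn}+(2m)^{3/2}\bigr)\le7m^{3/2}.
\]
Sum over the layers, add \eqref{eq:cross}, and use $m\le2\sqrt{kn}$. The total is at most $(1+14\sqrt2)M(kn)^{1/4}\le11n^2(kn)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The upper bound is a case of Proposition~\ref{prop:upper}. For the lower bound, we reverse a long chain of blocks of pairs, arranged so that gains and losses cancel except at the two ends.

\emph{Parameters.} Let $\nu$ be the largest power of two with $\nu\le n/8$. Let $b$ be the largest power of two with $b\le\min\{k^{1/2},(k\nu)^{1/4},\nu\}$, and let $g=\max(1,b^2/\nu)$. Since $\nu>n/16$ and $\psi(k)\le n$, we have
\[
g\mid b,\qquad b^2/g\le n/8,\qquad gb^2\le k,\qquad b\ge\psi(k)/32.
\]
Put $r=\lfloor n/(4g)\rfloor$ and $s=\lfloor n/(4b)\rfloor$.

\emph{Two graphs.} The graph $G_A$ has parts $A_1,\dots,A_{2r-1}$ of size $g$, with consecutive parts completely joined. The graph $G_B$ has parts $B_1,\dots,B_s$ of size $b$, with consecutive parts completely joined, and two end parts $B_0,B_{s+1}$ of size $b^2/g$. Join $B_0$ to $B_1$ by $b/g$ disjoint copies of $K_{b,g}$, so that each point of $B_0$ has $g$ neighbors in $B_1$ and each point of $B_1$ has $b$ neighbors in $B_0$. Join $B_{s+1}$ to $B_s$ in the same way. Each graph has at most $n/2$ points, so we may place them disjointly in $S$.

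\emph{The dissimilarities.} Call the block of pairs $A_i\times B_j$ \emph{active} if $i$ is odd, or $i\equiv2\pmod4$ and $j=s+1$, or $i\equiv0\pmod4$ and $j=0$. The active indices $(i,j)$ form an induced path that winds back and forth through the grid. Call the non-edges within $G_A$ and within $G_B$ \emph{short}. Call all pairs that are neither short nor active \emph{long}.

Both $\dd$ and $\dd'$ put short pairs before active pairs and active pairs before long pairs, and they agree on the short and long pairs. Under $\dd$ the active blocks increase in length along the path. Under $\dd'$ they decrease.

\emph{The count.} A triple has at most two active sides. Its winner can change only if it has two, and its third side is not short, hence is an edge of $G_A$ or $G_B$. Call the two active sides \emph{adjacent} in this case. Adjacent pairs lie in consecutive blocks of the path, so the winner does change.

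An active pair in $A_i\times B_j$ is adjacent to the same number of pairs in each neighboring block of the path. This number is $b$ if $1\le j\le s$, and $g$ otherwise. So its focus size is unchanged unless it lies in the first or last block. Each of those two blocks has $b^2$ pairs, whose focus sizes change by $g$. Hence $\|V-V'\|_1=2gb^2\le2k$.

Each step of the path accounts for $gb^2$ changed triples, and there are at least $r(s+1)$ steps. Therefore
\[
\Delta(\dd,\dd')\ge\frac n{8g}\cdot\frac n{4b}\cdot gb^2=\frac{n^2b}{32}\ge2^{-10}n^2\psi(k).\qedhere
\]
\end{proof}

\subsection{Two datasets with almost the same network}
The construction has about $\log n$ levels of geometrically increasing size. At each level, some pairs gain triples and others lose them. The effect on cohesion is cancelled exactly by the change in the denominators supplied by the preceding, smaller level. Only the first level is left uncompensated.

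\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $\lambda$ be a large integer constant. In this proof, $a\approx b$ means $a=(1+O(1/\lambda))b$, with an absolute implied constant. Let $L$ be the largest integer with $\lambda^{L+10}\le n$, and take $n$ large enough that $L\ge3$.

\emph{Step 1: the datasets.} Divide $S$ into the following \emph{clusters}:
\begin{itemize}
\item $X_i(\alpha,\beta)$ of size $m_i=\lambda^i$, for $1\le i\le L$ and $\alpha,\beta\in\{\pm1\}$, with $X_i$ denoting the union of these four clusters;
\item $P_i$ of size $p_i=\lambda^{i+4}$, for $1\le i\le L$;
\item $Q_i$ of a size $q_i\approx\lambda^{i+8}$ fixed in Step 3, for $2\le i\le L$;
\item $Z$, consisting of all remaining points, so that $|Z|\approx n$.
\end{itemize}
Sets with indices out of range are empty and have size $0$. Divide the pairs into seven classes, in increasing order of length.
\begin{enumerate}
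\item \emph{Short} pairs: those inside a cluster, those joining $X_i(\alpha,1)$ to $X_i(\alpha,-1)$, those joining $X_i(\alpha,\beta)$ to $X_{i+2}(\alpha',\beta')$ with $\alpha\beta=\alpha'\beta'$, and those joining $P_i$ to $X_{i+1}$.
\item \emph{Active} pairs, joining $X_i(\alpha,\beta)$ to $X_{i+1}(\beta,\gamma)$. Such a pair has \emph{level} $i$ and \emph{sign} $\alpha\gamma$.
\item Pairs joining $X_i$ to $P_i$.
\item Pairs joining $X_i$ to $Q_i$.
\item \emph{Rival} pairs, joining $X_i(1,\beta)$ to $X_i(-1,\beta)$.
\item Pairs with exactly one point in $Z$.
\item All other pairs.
\end{enumerate}
Each class other than the second is ordered arbitrarily, in the same way for $\dd$ and $\dd'$. Active pairs of higher level are shorter. Within a level, \emph{favored} pairs are shorter than unfavored ones, where $\dd$ favors sign $+1$ and $\dd'$ favors sign $-1$. Remaining ties are broken arbitrarily.

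Give the points of $X_i$ and $P_{i-1}$ the parity of $i$. Among these points, short pairs join equal parities and active pairs join opposite parities.

\emph{Step 2: the changed triples.} A winner can change only in a triple with no short side and two active sides of the same level $i$. If those sides meet in $X_{i}$, the third side is short. If they meet in $X_{i+1}$, the third side is short or rival. In the rival case the two active sides have opposite signs, and the winner changes. Level $L-1$ alone gives
\[
\Delta(\dd,\dd')\ge4m_Lm_{L-1}^2\ge\lambda^{-35}n^3.
\]
Only active pairs gain or lose triples, so all other foci are unchanged.

\emph{Step 3: focus sizes.} Let $x\in X_i(\alpha,\beta)$ and $y\in X_{i+1}(\beta,\gamma)$. The focus $U_{x,y}$ consists of:
\begin{itemize}
\item $P_{i-1}$, $P_i$, and two clusters in each of $X_{i-2},X_{i-1},X_i,X_{i+1},X_{i+3}$, all reached from $x$ or $y$ by short pairs;
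\item the three clusters $X_{i+2}(\alpha',\beta')$ with $\alpha'\beta'=\alpha\beta$ or $\alpha'=\gamma$;
\item the cluster $X_i(-\alpha,\beta)$ of rivals of $x$, if and only if $xy$ is unfavored.
\end{itemize}
So $V_{x,y}=v_i$ if $xy$ is favored and $V_{x,y}=v_i+m_i$ otherwise, where
\[
v_i=p_{i-1}+p_i+2(m_{i-2}+m_{i-1}+m_i+m_{i+1}+m_{i+3})+3m_{i+2}\approx\lambda^{i+4}.
\]
The focus of a rival pair in $X_i$ consists of $Q_i,P_{i-1},P_i$, all of $X_{i-2},X_{i-1},X_i,X_{i+2}$, and two clusters of $X_{i+1}$. Its size is
\[
\rho_i=q_i+p_{i-1}+p_i+4(m_{i-2}+m_{i-1}+m_i+m_{i+2})+2m_{i+1}.
\]
For $2\le i\le L$, choose $q_i$ so that $\rho_i=\lambda^{2-i}\,v_{i-1}(v_{i-1}+m_{i-1})$. This is an integer, because $v_{i-1}$ and $m_{i-1}$ are multiples of $\lambda^j$ with $j=\max(1,i-3)$, and $2j\ge i-2$. It gives $q_i\approx\lambda^{i+8}$, as promised. The choice is equivalent to
\begin{equation}\label{eq:balance}
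\frac{m_i}{\rho_i}+\frac{m_{i-1}}{v_{i-1}+m_{i-1}}=\frac{m_{i-1}}{v_{i-1}}.
\end{equation}

\emph{Step 4: pairs that are not active.} At any point $x$, exactly half of the active pairs of each level are favored, under both $\dd$ and $\dd'$. By Step 3, the sum
\begin{equation}\label{eq:row}
\sum_{z:\ xz\text{ active}}\frac1{V_{x,z}}
\end{equation}
is therefore unchanged. Hence so are all $c_{x,x}$, and $\tau=\tau'$.

Suppose $xy$ is not active. Then $W_{x,y}$ is unchanged, and a term $1/V_{x,z}$ of \eqref{eq:coh} can change only if $xz$ is active. If $xy$ is in one of the classes 3--7, no such term occurs. If $xy$ is short, every such term occurs, since $yz$ is not short by parity. In that case these terms add up to \eqref{eq:row}. Either way $c_{x,y}$ is unchanged. The same holds for $c_{y,x}$, so $w_{x,y}=w'_{x,y}$.

\emph{Step 5: active pairs of level $i\ge2$.} Take $x\in X_i(\alpha,\beta)$ and $y\in X_{i+1}(\beta,\gamma)$. In the sum for $(n-1)c_{x,y}$, only the terms with $xz$ rival or active can change. The rival terms total $m_i/\rho_i$ if $xy$ is favored, and are absent otherwise.

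The active partners of $x$ in $X_{i+1}$ all lie in $U_{x,y}$. Its other active partners form the clusters $X_{i-1}(\zeta,\alpha)$ with $\zeta=\pm1$. Such a cluster lies in $W_{x,y}$ exactly when it is not short to $y$, that is, when $\zeta\beta=-\alpha\gamma$. So one cluster contributes, and its pairs with $x$ have the sign opposite to that of $xy$.

The rival and active terms thus total the left side of \eqref{eq:balance} when $xy$ is favored, and the right side when it is not. Hence $c_{x,y}=c'_{x,y}$.

It remains to show that $c_{x,y}<c_{y,x}$ under both dissimilarities. In the sum for $(n-1)c_{x,y}$, the terms just considered total $m_{i-1}/v_{i-1}=O(1/\lambda)$. Short pairs $xz$ do not occur, and neither does class 3, because $P_i\subseteq U_{x,y}$. Class 4 contributes at most $1$, because those foci contain $Q_i$. Classes 6 and 7 together contribute at most $n/|Z|$, because those foci contain $Z$. So
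\[
(n-1)c_{x,y}\le2+O(1/\lambda).
\]
On the other hand, $W_{x,y}$ contains $P_{i+1}$, $Q_{i+1}$ and $Z$. For $z\in P_{i+1}$, the focus $U_{y,z}$ lies in $X_{i-1}\cup\dots\cup X_{i+3}\cup P_i\cup P_{i+1}$, a set of size $\approx p_{i+1}$. For $z\in Q_{i+1}$, it lies in the union of that set with $Q_{i+1}$, of size $\approx q_{i+1}$. For $z\in Z$, it has size at most $n\approx|Z|$. So
\[
(n-1)c_{y,x}\ge3-O(1/\lambda).
\]
For large $\lambda$ we conclude that $w_{x,y}=c_{x,y}=c'_{x,y}=w'_{x,y}$.

Only the $8\lambda^3$ active pairs of level $1$ remain. For these, the terms of \eqref{eq:coh} that change have $z\in X_1\cup X_2\cup X_3$, a set of bounded size. Their weights therefore change by at most a constant times $1/n$.
\end{proof}

\subsection{Proofs for the applications}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Theorem~\ref{thm:inv}, $N(n)$ is also the number of caches and the number of tables of winners. Counting caches gives the upper bound.

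For the lower bound we use the entropy method. Let $\pi=(e_1,\dots,e_M)$ be a uniformly random ordering of the pairs from longest to shortest, and let $\Omega$ be its table of winners. Let $G_r$ be the graph with edges $e_1,\dots,e_r$. Let $Y_r$ count the edges of $G_r$ that win every triangle of $G_r$ containing them. The set of these edges includes $e_r$, and it is determined by $\Omega$ and $e_{r+1},\dots,e_M$. Writing $\mathrm H$ for entropy, the chain rule and Jensen's inequality give
\begin{equation}\label{eq:entropy}
\ln N(n)\ge\mathrm H(\Omega)=\ln M!-\mathrm H(\pi\mid\Omega)\ge\sum_{r=1}^M\ln\frac r{\mathbb E Y_r}.
\end{equation}
Every term of this sum is nonnegative.

Given $G_r$, its edges are in uniformly random order. An edge lying in $j$ triangles is therefore counted with probability $1/(2j+1)$. Hence $\mathbb EY_r/r=\mathbb E[1/(2J+1)]$, where $J$ is the number of triangles of $G_r$ on a fixed pair, conditioned on that pair being an edge.

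Put $p=(r-1)/(M-1)$. Under this conditioning, the other edges are distributed as a random set with independent inclusion probability $p$, conditioned to have size $r-1$. That size is a mode, so it has probability at least $1/M$. In the independent model, $J$ is binomial with parameters $n-2$ and $p^2$. For $p\ge n^{-1/4}$ and $\epsilon=n^{-1/8}$, the Chernoff bound gives, uniformly in $r$,
\[
\frac{\mathbb EY_r}r\le\frac1{2(1-\epsilon)(n-2)p^2}+Me^{-\epsilon^2(n-2)p^2/2}=\frac{1+o(1)}{2np^2}.
\]
Discard the $O(Mn^{-1/4})$ other terms of \eqref{eq:entropy}. Since $\sum_{r=2}^M\ln\frac{r-1}{M-1}\ge-M$, we obtain $\ln N(n)\ge M(\ln(2n)-2-o(1))$. Finally, $\log_2(e^2/2)<1.89$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decode}]
Put $\tilde a_e=n-\tilde V_e$, and put $a^\sigma_e=n-V^\sigma_e$ for a selection $\sigma$. Then
\[
\|V^\sigma-\tilde V\|_1=\binom n3+\sum_e\tilde a_e-2\sum_e\min(a^\sigma_e,\tilde a_e).
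\]
Use a maximum flow to assign as many triples as possible to one of their sides, with capacity $\tilde a_e$ at $e$. Assign the remaining triples arbitrarily. The resulting $\sigma$ maximizes the last sum, so $\|V^\sigma-\tilde V\|_1\le\|V-\tilde V\|_1\le k$. Thus $\|V-V^\sigma\|_1\le2k$, and Proposition~\ref{prop:upper} applies.

For optimality, take the two dissimilarities constructed for Theorem~\ref{thm:stable} with parameter $\lfloor k/2\rfloor$. The input $\tilde V=V$ is allowed for both. Any output is wrong on at least $\Delta(\dd,\dd')/2$ triples for one of them.
\end{proof}

\section{Discussion}\label{sec:disc}
Our lower bounds are worst-case statements with no restriction on dimension, and the constants in Theorem~\ref{thm:unstable} are far from practical sizes. Stronger stability may hold for data in a fixed dimension.

The proof of Theorem~\ref{thm:unstable} balances only the smaller of $c_{x,y}$ and $c_{y,x}$. We do not know whether the asymmetric cohesion matrix has a stable inverse. It would also be interesting to know whether $N(n)^{1/\binom n2}/n$ converges; Theorem~\ref{thm:count} places its limit points in $[2e^{-2},1]$.

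\subsection*{Conclusions}
Without ties, the cohesion network, the cache and the answer to an online query retain all the comparisons from which they were computed. The cache is a nearly optimal code for these comparisons, and it degrades under noise according to a sharp fourth-root law. The network holds the same information, but erasing a bounded number of its weights can leave a constant fraction of the comparisons undetermined.

\begin{thebibliography}{99}
\bibitem{ac} E. Arias-Castro, \emph{Some theory for ordinal embedding}, arXiv:1501.02861, 2015.
\bibitem{bddp} J. D. Baron, R. W. R. Darling, J. L. Davis, and R. Pettit, \emph{Partitioned K-nearest neighbor local depth for scalable comparison-based learning}, arXiv:2108.08864, 2021.
\bibitem{bbm} C. Benedetti, N. Bergeron, and J. Machacek, \emph{Hypergraphic polytopes: combinatorial properties and antipode}, arXiv:1712.08848, 2017.
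\bibitem{bfl} K. S. Berenhaut, J. D. Foley, and L. Lyu, \emph{Generalized partitioned local depth}, arXiv:2303.10167, 2023.
\bibitem{bmm} K. S. Berenhaut, K. E. Moore, and R. L. Melvin, \emph{A social perspective on perceived distances reveals deep community structure}, Proc. Natl. Acad. Sci. USA, 119 (2022), e2003634119.
\bibitem{dgl} R. W. R. Darling, W. Grilliette, and A. Logan, \emph{Rank-based linkage I: triplet comparisons and oriented simplicial complexes}, arXiv:2302.02200, 2023.
\bibitem{db} A. Devarakonda and G. Ballard, \emph{Sequential and shared-memory parallel algorithms for partitioned local depths}, arXiv:2307.16652, 2023.
\bibitem{fl} J. D. Foley and J. T. Lee, \emph{Online Partitioned Local Depth for semi-supervised applications}, arXiv:2512.15436, 2025.
\bibitem{gy} Z. Galil and X. Yu, \emph{Short length versions of Menger's theorem}, in Proc. 27th ACM Symposium on Theory of Computing, 1995.
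\bibitem{kahn} A. B. Kahn, \emph{Topological sorting of large networks}, Comm. ACM, 5 (1962), pp.~558--562.
\bibitem{kl} D. R. Karger and M. S. Levine, \emph{Finding maximum flows in undirected graphs seems easier than bipartite matching}, in Proc. 30th ACM Symposium on Theory of Computing, 1998.
\bibitem{moore} K. E. Moore, \emph{Mathematical foundations of data cohesion}, arXiv:2308.02546, 2023.
\bibitem{sfsw} D. Schnitzer, A. Flexer, M. Schedl, and G. Widmer, \emph{Local and global scaling reduce hubs in space}, J. Mach. Learn. Res., 13 (2012), pp.~2871--2902.
\end{thebibliography}

\appendix
\section{Considerations for ties}\label{app:ties}
Some hypothesis on ties is necessary for the cache to determine the foci. On $\{1,2,3,4\}$, give the pairs $13$ and $23$ length $2$, and give all other pairs length $1$. Then $U_{1,2}=\{1,2,4\}$, and every other focus is the whole set. Exchanging the points $3$ and $4$ changes $U_{1,2}$ but leaves the cache unchanged. If ties are first broken by a fixed order on the pairs, all the results above apply to the resulting dissimilarity.

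\end{document}
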